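# A randomized subgradient method with sparse updates and complexity $\tilde O(\epsilon^{-3/2})$ for problems with $\ell_1$-bounded solutions

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a convex function with sparse subgradients, an iteration of the subgradient method is very cheap, but the number of iterations is of order $\epsilon^{-2}$. We reduce this number and keep the iterations cheap. Assume that the subgradients have at most $s$ nonzero entries and $\ell_1$-norm at most $L_1$, and that some minimizer has $\ell_1$-norm at most $R_1$. Given these bounds, our randomized method finds an $\epsilon$-solution with high probability in $\tilde O((L_1R_1/\epsilon)^{3/2})$ expected calls of an exact first-order oracle. It stores the test points implicitly and spends $\tilde O(s)$ real operations per call outside the oracle. The dimension enters only through logarithms, and the function is a black box. For a maximum of convex functions of a few variables each, with every variable in a few of them, the same bound holds for the total work after one pass over the data. The method adds a random overshoot to the Polyak step. A volume argument shows that the error caused by the overshoots is governed by the number of variables in use, and a random activation rule keeps this number of order $L_1R_1/\epsilon$.

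**Keywords:** nonsmooth convex optimization, sparse subgradients, complexity bounds, randomized methods, huge-scale problems.

## 1 Introduction

**Motivation.** Nesterov [15] singled out convex functions with *sparse subgradients* as a class that can be minimized in huge dimension. A subgradient step for such a function touches only a few variables. For a max-type function, the new value and subgradient can then be obtained from a binary tree in logarithmic time. However, the methods coupled with this technique in [15] need $O(\epsilon^{-2})$ iterations. We ask whether a method with such cheap iterations can converge faster.

If only the Euclidean norm of a solution is bounded, it cannot: the classical worst-case function of [14] has subgradients with one nonzero entry. But the minimizer of that function is spread evenly over $\epsilon^{-2}$ variables. When the solution is sparse, or is a probability vector, its $\ell_1$-norm is bounded as well.

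The classical scheme does not profit from this. Take
$$
f(x)=\max\{0,\ |x^{(2)}|+2\epsilon(1-x^{(1)})\},
$$
with minimizer $(1,0)$. From the origin, Polyak's method [18] makes alternating projections onto two lines that meet at an angle of order $\epsilon$. It needs $\Omega(\epsilon^{-2})$ steps.

We show that, for sparse subgradients, a bound on the $\ell_1$-norm of a solution reduces the number of cheap iterations to $\tilde O(\epsilon^{-3/2})$. A bound on the $\ell_p$-norm, $1\le p\le2$, gives $\tilde O(\epsilon^{-1-p/2})$. The method is randomized and uses an exact oracle and real arithmetic. Table 1 compares it with other black-box methods.

| Method | Oracle calls | Other operations |
|---|---|---|
| Subgradient method with sparse updates [15] | $\epsilon^{-2}$ | $\epsilon^{-2}$ |
| Cutting planes [9] | $n$ | $n^3$ |
| Max-regret strategy [3] | $\epsilon^{-1}$ | exponential |
| This paper | $\epsilon^{-3/2}$ | $\epsilon^{-3/2}$ |

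Table 1. Complexity in $R^n$, up to logarithms, for bounded $s$, $L_1$ and $R_1$.

Bullins, Guzmán, Martínez-Rubio and Molina [3] recently proved that $\tilde O(\epsilon^{-1})$ oracle calls suffice on the $\ell_1$-ball; see also [12] for oracle bounds in such geometries. The algorithm of [3] takes exponential time. As explained there, an analysis through the usual regret cannot go below $\epsilon^{-2}$, although sparsity can improve its dependence on the dimension [7]. For explicit matrix games with sparse rows and columns, Carmon, Jin, Sidford and Tian [4] reach the rate $\epsilon^{-1}$ with cheap iterations, but it is multiplied by the square root of the number of nonzeros. We know of no earlier black-box method for our class whose total work is polynomially smaller than $\epsilon^{-2}$ in all dimensions.

The idea is as follows. We make the Polyak step and continue beyond the hyperplane by a random distance of order $\theta$. As long as the iterates stay bounded, the sum of all step sizes is $O(1/\epsilon)$. Hence there are only $O(1/(\theta\epsilon))$ such steps.

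Each overshoot can add $\theta^2$ to the squared distance to the solution. Summing these errors would force $\theta\approx\epsilon$ and give the old rate. We prove that, for a suitable distribution of the overshoot, the total error is only $\tilde O(\theta^2M)$, where $M$ is the number of variables the method has ever changed. We also activate variables so rarely that $M=O(1/\epsilon)$. This permits $\theta\approx\epsilon^{1/2}$.

Several ingredients come from other areas.

- Motion along straight lines, with reflections at Poisson times and one clock per component, is the bouncy particle sampler [17, 2]. A related billiard is studied in [6], and dynamics with impacts were considered for optimization in [1].
- Redrawing the normal velocity at a reflection is used in [13].
- Our bound on the overshoots is in the spirit of the fluctuation relations of statistical physics [8]. Our bound on the step sizes is a virial identity.
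- Test points that average an auxiliary sequence appear in [16]. Their representation by two sparsely updated vectors comes from accelerated coordinate methods [10, 5].

The new parts are the activation rule and the complexity analysis, which needs no mixing estimate.

**Contents.** Section 2 states the assumptions and the main result. Section 3 describes the method. In Section 4 we bound the effect of the overshoots, and in Section 5 we derive the rate of convergence. Section 6 gives the sparse implementation. Section 7 treats an unknown optimal value, functional constraints and other norms. Section 8 discusses the limits of the results.

**Notation.** The entries of $x\in R^n$ are $x^{(j)}$, and $\sigma(x)$ is its support. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_p$ for the $\ell_p$-norm. For $J\subseteq\{1,\dots,n\}$, we denote by $R^J$ the subspace of vectors supported in $J$. We put $(a)_+=\max\{a,0\}$ and $(a)_-=\max\{-a,0\}$. The expectation is $\mathcal E$, and $\mathcal E(\xi;A)$ is the expectation of $\xi$ times the indicator of the event $A$. The symbol $\tilde O$ hides powers of logarithms of the parameters.

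## 2 Problem formulation and main result

Consider the function
$$
f(x)=\max_{1\le i\le m}f_i(x),\qquad x\in R^n, \tag{2.1}
$$
with convex components $f_i:R^n\to R$. The case $m=1$ is the pure black-box problem. Our assumptions are as follows.

1. An oracle returns the exact value $f_i(x)$ and a subgradient $f_i'(x)$, as a list of at most $s$ nonzero entries. Its answer is a Borel function of the variables on which $f_i$ depends.
2. We know bounds $\|f_i'(x)\|\le L$ and $\|f_i'(x)\|_1\le L_1$, valid for all $i$ and $x$.
3. We know numbers $\bar f$, $R$, $R_1$ such that some point $x_*$ satisfies
$$
f(x_*)\le\bar f,\qquad \|x_*\|\le R,\qquad \|x_*\|_1\le R_1 .
$$
4. Each variable enters at most $q$ components, and their list is available. For $m=1$ this holds with $q=1$.

Our goal is a point $\bar x\in R^n$ with $f(\bar x)\le\bar f+\epsilon$. It need not satisfy the norm bounds. The knowledge of $\bar f$ is removed in Section 7.

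By decreasing the bounds if necessary, we may assume $L\le L_1\le\sqrt nL$ and $R\le R_1\le\sqrt nR$. We also assume $\epsilon<LR$, since otherwise $\bar x=0$ is a solution.

We work in real arithmetic. Elementary functions and uniform random numbers have unit cost. Every test point has the form $v+z/t$, where $v$ and $z$ are stored sparse vectors and $t$ is a scalar. The oracle can read any entry of this point in $O(\ln(2n))$ operations. Work inside the oracle is counted separately, except in Corollary 1.

Define
$$
D=\frac{L_1R_1}{\epsilon},\qquad H=2\cdot10^6\,mn\,\frac{LR}{\epsilon},\qquad \kappa=\min\{m,qs\}.
$$

**Theorem 1** *Under Assumptions 1–4, method (3.4) below makes at most*
$$
N=O\Big(D+\frac{LR}{\epsilon}\sqrt{D\ln H}\Big)=O\big(D^{3/2}\sqrt{\ln H}\big) \tag{2.2}
$$
*iterations. With probability at least $3/4$, it returns a point $\bar x$ with $O(D)$ nonzero entries and $f(\bar x)\le\bar f+\epsilon$.*

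*Its initialization takes $m$ oracle calls and $O(m)$ operations. Each iteration takes in expectation $O(\kappa\ln^2H)$ oracle calls and $O(\kappa s\ln^3H)$ other operations. The working memory is $O(m+s+D+\ln H)$ words.*

Replacing $f_i(x)$ by $(f_i(Rx)-\bar f)/(LR)$ changes neither $D$ nor $H$. Thus, in the proof of Theorem 1 we assume
$$
\bar f=0,\qquad L=R=1,\qquad 1\le L_1,R_1\le\sqrt n,\qquad \epsilon<1 .
$$
Then every $f_i$ is 1-Lipschitz, $f_i(0)\le1$, and $D>1$.

## 3 Subgradient method with random reflections

Put $T=2/\epsilon$, so that $H=10^6mnT$. The other parameters are
$$
\begin{gathered}
M=\lceil1200D\rceil,\qquad \theta=(30M\ln H)^{-1/2},\qquad N=2M+\lceil40T/\theta\rceil,\\
\nu=20R_1,\qquad \beta=H^3,\qquad \delta=H^{-4}.
\end{gathered}\tag{3.1}
$$
This $N$ satisfies (2.2). Since $D\le nT/2$, we have $M\le H/1000$ and $40T/\theta\le7TH$. Therefore
$$
N\le H^2,\qquad 10NT\delta\le1,\qquad 2m\beta T\delta\le1. \tag{3.2}
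$$

A *state* is a triple $\omega=(J,z,v)$, where $J$ is the set of *active* variables and $z,v\in R^J$. For a time $t\in[1,T]$, it defines the test point $x=v+z/t$ and the quantities
$$
\varphi_i=tf_i(x),\qquad a_i=f_i(x)+\langle f_i'(x),v-x\rangle .
$$
Thus $a_i$ is the value at $v$ of the linear model of $f_i$ formed at $x$. We want to keep all $\varphi_i$ below 2 until time $T$. Define the penalty and the rates
$$
U=\beta\sum_{i=1}^m(\varphi_i-1)_+,\qquad
r_i=\beta\,\mathbf 1_{\{\varphi_i>1\}}(a_i)_+,\qquad
r_i^-=\beta\,\mathbf 1_{\{\varphi_i>1\}}(a_i)_- . \tag{3.3}
$$
These are functions of $(t,\omega)$. We put $r=\sum_ir_i$ and $r^-=\sum_ir_i^-$.

Let $\xi_0,\dots,\xi_{N-1}$ be independent random variables with the Rayleigh density $\theta^{-2}\xi e^{-\xi^2/(2\theta^2)}$, $\xi>0$.

> **Method (3.4).** Set $J_0=\emptyset$, $z_0=v_0=0$, $t_{-1}=1$. For $k\ge0$, starting from $\omega_k=(J_k,z_k,v_k)$, iterate:
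>
> **1.** Take independent Poisson processes on $(t_{k-1},T]$ with intensities $r_i(\cdot,\omega_k)$, $i=1,\dots,m$. Let $t_k$ be the first arrival and $i_k$ its index. If there is no arrival, put $t_k=\infty$ and **return** $\bar x=v_k+z_k/T$.
>
> **2.** Put $x_k=v_k+z_k/t_k$, $g_k=f'_{i_k}(x_k)$ and $b_k=a_{i_k}(t_k,\omega_k)$. Let $d_k$ be the projection of $g_k$ onto $R^{J_k}$. Define
> $$\bar\lambda_k=\frac{b_k}{\|d_k\|^2}+\frac{\xi_k}{\|d_k\|}\qquad(\bar\lambda_k=\infty\text{ if }d_k=0).$$
>
> **3.** For $j\in\sigma(g_k)\setminus J_k$, draw independent exponential variables $\zeta_j$ with rates $\nu|g_k^{(j)}|$. Let $\lambda_k$ be the smallest of $\bar\lambda_k$ and these variables. Put
> $$v_k^+=v_k-\lambda_kd_k,\qquad z_k^+=z_k+t_k\lambda_kd_k .$$
>
> **4.** If $\lambda_k=\bar\lambda_k$ (a *full step*), put $\omega_{k+1}=(J_k,z_k^+,v_k^+)$.
> If $\lambda_k=\zeta_j$ (a *short step*), activate $j$. That is, put $J_{k+1}=J_k\cup\{j\}$, and obtain $z_{k+1},v_{k+1}$ from $z_k^+,v_k^+$ by setting their $j$th entries to independent uniform values in $[-\delta,\delta]$.
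>
> **5.** **Fail** if $\|v_{k+1}\|>4$, or $|J_{k+1}|>M$, or $k+1=N$.

We say that *step $k$ is made* if iteration $k$ is started and $t_k\le T$. In this case, almost surely, $b_k>0$ and $t_kf_{i_k}(x_k)>1$. Since $f_{i_k}(x_*)\le0$, we have $g_k\ne0$, and so $\lambda_k$ is finite. (If the method is run with an unattainable $\bar f$ and meets $g_k=0$, it fails.)

A full step projects $v_k$ onto the zero set of the linear model within $R^{J_k}$, and then moves a further distance $\xi_k$. The number of short steps before iteration $k$ is $|J_k|$.

We equip the states with the measure $d\omega$ that is Lebesgue measure on $R^J\times R^J$ for each $J$. The state $\omega_0$ has mass one. Define
$$
\mathcal B=\{(J,z,v):\ |J|\le M,\ \|z\|\le8T,\ \|v\|\le4\}.
$$

**Lemma 1**

*(a) For each $\omega$, the function $U(\cdot,\omega)$ is Lipschitz on $[1,T]$, with derivative $r-r^-$ almost everywhere. Each $r_i(\cdot,\omega)$ is nondecreasing.*

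*(b) Item 3 of the method does not change $z+t_kv$. An activation, in any state and at any time $t\in[1,T]$, changes $z+tv$ by at most $2T\delta$ in norm, and $U$ by at most 1.*

*(c) Every iteration starts in $\mathcal B$. The measure of $\mathcal B$ is at most $H^M$, and $r_i\le5\beta$ on $[1,T]\times\mathcal B$.*

**Proof:**
(a) Let $x=v+z/t$ and $g=f_i'(x)$. For all $\tau>0$,
$$
\tau f_i(v+z/\tau)\ \ge\ \tau\big[f_i(x)+\langle g,v+z/\tau-x\rangle\big]=\tau a_i(t,\omega)+\langle g,z\rangle,
$$
with equality at $\tau=t$. Hence $\varphi_i$ is convex in $t>0$, and $a_i$ is its subgradient. It follows that $r_i-r_i^-$ is a subgradient of the convex function $\beta(\varphi_i-1)_+$. In particular it is nondecreasing, and so is its positive part $r_i$.

(b) The first two claims follow from the definitions. The function $\varphi_i=tf_i((z+tv)/t)$ is 1-Lipschitz in $z+tv$. So $U$ changes by at most $2m\beta T\delta\le1$.

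(c) The bounds on $|J_k|$ and $\|v_k\|$ are enforced by Item 5. The vector $z+tv$ is zero at $t=1$ and moves with velocity $v$ between steps. Its jumps add up to at most $2NT\delta\le1$. Hence $\|z_k+t_{k-1}v_k\|\le4T$ and $\|z_k\|\le8T$.

There are at most $(2n)^M$ sets $J$ with $|J|\le M$, and each pair $(z^{(j)},v^{(j)})$ lies in a rectangle of area $128T$. So the measure of $\mathcal B$ is at most $(256nT)^M\le H^M$. Finally, $a_i\le f_i(v)\le f_i(0)+\|v\|\le5$ on $\mathcal B$. $\square$

## 4 Total effect of the overshoots

For a full step, let $w_k=b_k/\|d_k\|$ be the distance from $v_k$ to the hyperplane. Define
$$
Q_k=\sum_{l<k,\ \text{step }l\text{ full}}(\xi_l^2-w_l^2).
$$
We will see that $Q_k$ controls the growth of $\|v_k-x_*\|^2$. The sum of the $\xi_l^2$ alone can be much larger than one, and an individual $w_l$ can be arbitrarily small. Nevertheless, the following holds.

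**Theorem 2** *Under Assumptions 1–3, with probability at least $19/20$, we have $Q_k\le1$ for every $k$ such that step $k$ is made.*

For the proof, we give the trajectory the weight
$$
W_k=e^{Q_k/(2\theta^2)}\,H^{-12|J_k|}.
$$
We show that the weighted distribution of the state always has a bounded density. Since the state stays in $\mathcal B$, a large weight is then improbable.

Suppose that a step is made from a state $\omega$ at time $t$ with component $i$, and let $\omega'$ be the new state. The step multiplies the weight by a factor $\chi$. It equals $e^{(\xi^2-w^2)/(2\theta^2)}$ for a full step and $H^{-12}$ for a short one. For a Borel function $h\ge0$, define
$$
(\mathcal K_th)(\omega)=\sum_{i=1}^m r_i(t,\omega)\,\mathcal E\big(\chi\,h(\omega')\mid t,\omega,i\big).
$$

**Lemma 2** *For every $t\in[1,T]$ and every Borel $h\ge0$,*
$$
\int_{\mathcal B}e^{-U}\,\mathcal K_th\ d\omega\ \le\ \int e^{-U}\Big(r^-+\frac1T\Big)h\ d\omega . \tag{4.1}
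$$

**Proof:**
Fix $J$ and $i$. On $R^J\times R^J$ we pass from $(z,v)$ to $(x,v)$, where $x=v+z/t$. The Jacobian is constant. For fixed $x$, the quantities $U$, $\varphi_i$, $g=f_i'(x)$ and the projection $d$ of $g$ onto $R^J$ are fixed. Item 3 changes only $v$.

*Full steps.* Only points $x$ with $\varphi_i>1$ and $d\ne0$ contribute. For such an $x$, the value $a_i$ is an affine function of $v\in R^J$ with gradient $d$. Write
$$
v=y+w\,d/\|d\|,
$$
where $y$ lies in the hyperplane $a_i=0$. Then $r_i=\beta\|d\|(w)_+$ and $r_i^-=\beta\|d\|(w)_-$. A full step keeps $y$ and replaces $w$ by $-\xi$.

Fix $x$ and $y$, and regard $h$ as a function of $w$. We bound the probability that the step is full, given $\xi$, by one. The contribution of this line, without the factor $e^{-U}$, is then at most
$$
\beta\|d\|\int_0^\infty\!\!\int_0^\infty w\,\frac{\xi}{\theta^2}\,e^{-\frac{\xi^2}{2\theta^2}}\,e^{\frac{\xi^2-w^2}{2\theta^2}}\,h(-\xi)\,d\xi\,dw
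=\beta\|d\|\int_0^\infty\xi\,h(-\xi)\,d\xi
=\int_{-\infty}^{\infty}r_i^-h\,dw .
$$
Multiply by $e^{-U}$, integrate in $y$ and $x$, and sum over $i$ and $J$. Thus the full steps contribute at most $\int e^{-U}r^-h\,d\omega$.

*Short steps.* Fix also $j\notin J$. Only points $x$ with $g^{(j)}\ne0$ contribute. A short step that activates $j$ first replaces $v$ by $v-\zeta_jd$.

We bound $r_i$ by $5\beta$, drop the condition that $\zeta_j$ is the smallest variable in Item 3, and extend the integral to all $v\in R^J$. For fixed $x$, the distribution of $\zeta_j$ does not depend on $v$. Hence the shift by $\zeta_jd$ does not change the integral in $v$.

The two new entries have joint density at most $(2\delta)^{-2}$. By Lemma 1(b), they change $e^{-U}$ by a factor of at most $e$. So the contribution of $(J,i,j)$ is at most
$$
H^{-12}\,\frac{5e\beta}{4\delta^2}\int_{R^{J'}\times R^{J'}}e^{-U}h\,d\omega,\qquad J'=J\cup\{j\}.
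$$
Each $J'$ arises from at most $mn$ triples $(J,i,j)$. It remains to note that
$$
mn\,H^{-12}\,\frac{5e\beta}{4\delta^2}\le\frac{4mn}{H}\le\frac1T. \qquad\square
$$

For $t\in[1,T]$, define measures on $\mathcal B$ by
$$
\mu_t^k(h)=\mathcal E\big(W_k\,h(\omega_k);\ \text{iteration }k\text{ is started and }t_{k-1}\le t<t_k\big).
$$

**Lemma 3** *Put $\pi_t(\omega)=e^{(t-1)/T-U(t,\omega)}$. For every $t\in[1,T]$ and every Borel $h\ge0$,*
$$
\sum_{k\ge0}\mu_t^k(h)\le\int\pi_t\,h\,d\omega. \tag{4.2}
$$

**Proof:**
Let $S(\tau,t,\omega)=\exp\big(-\int_\tau^tr(t',\omega)\,dt'\big)$ be the probability of no arrival in $(\tau,t]$. By Lemma 1(a), for almost all $\tau$,
$$
\frac{d}{d\tau}\big[\pi_\tau S(\tau,t,\cdot)\big]=\pi_\tau S(\tau,t,\cdot)\Big(r^-(\tau,\cdot)+\frac1T\Big).
$$
Integrating, we obtain
$$
\pi_t=\pi_1S(1,t,\cdot)+\int_1^t\pi_\tau\Big(r^-(\tau,\cdot)+\frac1T\Big)S(\tau,t,\cdot)\,d\tau. \tag{4.3}
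$$

Since $f_i(0)\le1$, we have $\pi_1(\omega_0)=1$. Therefore
$$
\mu_t^0(h)=S(1,t,\omega_0)h(\omega_0)\le\int\pi_1S(1,t,\cdot)\,h\,d\omega. \tag{4.4}
$$

Condition on the history at the start of iteration $k$. The pair $(t_k,i_k)$ has density $r_i(\tau,\omega_k)S(t_{k-1},\tau,\omega_k)$ at $(\tau,i)$, and the second factor is the conditional probability that $t_k>\tau$. After a step at time $\tau$, the new state $\omega'$ is kept until time $t$ with probability $S(\tau,t,\omega')$, unless the method fails. Hence
$$
\mu_t^{k+1}(h)\le\int_1^t\mu_\tau^k\Big(\mathcal K_\tau\big[S(\tau,t,\cdot)h\big]\Big)\,d\tau. \tag{4.5}
$$

We prove (4.2) for the partial sums over $k\le K$, by induction on $K$. For $K=0$ it follows from (4.3) and (4.4). Suppose that it holds for $K$. Sum (4.5) over $k\le K$, and recall that all the measures are concentrated on $\mathcal B$. By the induction hypothesis and Lemma 2,
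$$
\sum_{k=1}^{K+1}\mu_t^k(h)\le\int_1^t\!\!\int\pi_\tau\Big(r^-(\tau,\cdot)+\frac1T\Big)S(\tau,t,\cdot)\,h\ d\omega\,d\tau .
$$
Adding (4.4) and using (4.3) gives the claim for $K+1$. $\square$

**Proof of Theorem 2:**
We use the density of $t_k$ once more, together with Lemma 3, Lemma 1(c) and $\pi_t\le e$:
$$
\sum_k\mathcal E(W_k;\ \text{step }k\text{ is made})=\int_1^T\sum_k\mu_t^k\big(r(t,\cdot)\big)\,dt\le5e\beta mT\,H^M\le\frac{H^{M+4}}{20}.
$$
If step $k$ is made and $Q_k>1$, then $|J_k|\le M$ and
$$
W_k>e^{1/(2\theta^2)}H^{-12M}=H^{3M}\ge H^{M+4}.
$$
The statement follows from Markov's inequality. $\square$

## 5 Rate of convergence

The method ignores the part of the subgradient outside $J_k$. The resulting error is measured by
$$
\eta_k=\sum_{j\notin J_k}|g_k^{(j)}|\,|x_*^{(j)}| .
$$
Put $\Lambda_k=\sum_{l\le k}\lambda_l$. Sums over steps always refer to the steps that are made.

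**Lemma 4** *With probability at least $3/4$, all of the following hold.*

1. *$\sum_k\lambda_k\eta_k\le1$.*
2. *$|J_{k+1}|\ln2\le\nu L_1\Lambda_k+\ln20$ for every step $k$.*
3. *$Q_k\le1$ for every step $k$.*
4. *$\xi_k^2\le1/(M+1)$ for all $k<N$, and $\xi_k\ge\theta$ for at least $N/2$ of these indices.*
5. *The integral of $r$ along the trajectory, up to termination, is at most $20N$.*

**Proof:**
We show that each item is violated with probability at most $1/20$.

For Items 1 and 2, condition on everything that precedes the drawing of the $\zeta_j$ at step $k$. Let $\rho_k=\nu\|g_k-d_k\|_1$ be the sum of their rates. If $\rho_k>0$, the conditional mean of $\lambda_k$ is $(1-e^{-\rho_k\bar\lambda_k})/\rho_k$. A variable $j\notin J_k$ is activated with probability equal to $\nu|g_k^{(j)}|$ times this mean. Each variable is activated at most once, so
$$
\nu\,\mathcal E\sum_k\lambda_k|g_k^{(j)}|\,\mathbf 1_{\{j\notin J_k\}}\le1,\qquad j=1,\dots,n.
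$$
Hence $\mathcal E\sum_k\lambda_k\eta_k\le R_1/\nu=1/20$, and Markov's inequality gives Item 1.

Under the same conditioning, the mean of $2^{|J_{k+1}|-|J_k|}e^{-\rho_k\lambda_k}$ is
$$
e^{-2\rho_k\bar\lambda_k}+2\int_0^{\bar\lambda_k}\rho_ke^{-2\rho_k\lambda}\,d\lambda=1 .
$$
Thus $2^{|J_{k+1}|}\exp(-\sum_{l\le k}\rho_l\lambda_l)$, stopped at termination, is a nonnegative martingale with mean one. It ever exceeds 20 with probability at most $1/20$. Since $\rho_l\le\nu L_1$, we get Item 2.

Item 3 is Theorem 2.

The probability that $\xi_k^2>1/(M+1)$ is $H^{-15M/(M+1)}\le H^{-14}$. The probability that $\xi_k\ge\theta$ is $e^{-1/2}>0.6$. By Hoeffding's inequality, Item 4 is violated with probability at most $NH^{-14}+e^{-N/50}<1/20$.

Finally, in each iteration the integral of $r$ over $(t_{k-1},\min\{t_k,T\}]$ has conditional mean at most one. There are at most $N$ iterations, so Markov's inequality gives Item 5. $\square$

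The rest of the argument is deterministic.

**Lemma 5** *On the event of Lemma 4, the method does not fail, and its output satisfies $f(\bar x)\le\epsilon$.*

**Proof:**
Put $u_k=v_k-x_*$ and $u_k^+=v_k^+-x_*$. We exclude the three causes of failure in turn.

*The iterates stay bounded.* The linear model of $f_{i_k}$ equals $b_k$ at $v_k$ and is nonpositive at $x_*$. Hence $\langle g_k,u_k\rangle\ge b_k$. Outside $J_k$, the vector $u_k$ coincides with $-x_*$. Therefore $\langle d_k,u_k\rangle\ge b_k-\eta_k$, and
$$
\|u_k^+\|^2\le\|u_k\|^2+\big[\lambda_k^2\|d_k\|^2-2\lambda_kb_k\big]+2\lambda_k\eta_k. \tag{5.1}
$$
For a full step, the bracket equals $\xi_k^2-w_k^2$. For any step it is at most $\xi_k^2$. Indeed, it is nonpositive if $d_k=0$. Otherwise it is a convex function of $\lambda_k\in[0,\bar\lambda_k]$ with end values $0$ and $\xi_k^2-w_k^2$.

Let step $k$ be made. For $l<k$ we have $\|u_{l+1}\|\le5$, since the method did not fail earlier. So an activation at step $l$ adds at most $10\delta$ to the squared norm. There are at most $M$ short steps before step $k$. Summing (5.1), we get
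$$
\|u_k^+\|^2\le1+Q_k+(M+1)\max_l\xi_l^2+2\sum_l\lambda_l\eta_l+10N\delta\le6 .
$$
Hence $\|u_k^+\|\le3$ and $\|u_{k+1}\|\le3$. In particular, $\|v_{k+1}\|\le4$.

*There are few active variables.* Along the trajectory, consider
$$
u=v-x_*,\qquad Y=z+tu=t(x-x_*),\qquad V=\langle u,Y\rangle .
$$
At $t=1$ we have $u=Y=-x_*$, so $V\le1$. By Lemma 1(b), at all times
$$
\|Y\|\le1+3(T-1)+2NT\delta\le3T .
$$
Thus $V\ge-9T$. The value of $V$ changes in three ways.

- Between steps it grows at the rate $\|u\|^2\le9$.
- An activation adds at most $\delta\cdot3T+3\cdot2T\delta=9T\delta$.
- Item 3 of the method subtracts $\lambda_k\langle d_k,Y\rangle$.

At time $t_k$, convexity gives $\langle g_k,Y\rangle\ge t_kf_{i_k}(x_k)>1$. Outside $J_k$, the vector $Y$ coincides with $-t_kx_*$. Hence $\langle d_k,Y\rangle\ge1-T\eta_k$. After step $k$, we therefore have
$$
-9T\le V\le1+9(T-1)+9NT\delta-\Lambda_k+T\sum_l\lambda_l\eta_l .
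$$
This gives
$$
\Lambda_k\le19T. \tag{5.2}
$$
By Item 2 of Lemma 4,
$$
|J_{k+1}|\le\frac{760D+\ln20}{\ln2}\le M .
$$

*There are few steps.* Suppose that $N$ steps are made. At most $M$ of them are short. So at least $N/2-M\ge20T/\theta$ of them are full and have $\xi_k\ge\theta$. For each of these, $\lambda_k\ge\xi_k/\|d_k\|\ge\theta$. This contradicts (5.2).

Thus the method reaches time $T$. The penalty $U$ starts at zero, grows at a rate of at most $r$, and increases by at most one at each activation. Its final value is at most $20N+M\le\beta$. Hence $Tf_i(\bar x)\le2$ for all $i$, that is, $f(\bar x)\le\epsilon$. $\square$

The output is supported in a set of size at most $M$. This proves the first part of Theorem 1.

## 6 Sparse implementation

Item 1 of the method is stated in continuous time. Since the rates are monotone, it can be carried out exactly by thinning [11].

**Lemma 6** *Let $\gamma:[t_0,T]\to[0,5\beta]$ be nondecreasing, where $1\le t_0<T$. The first arrival of a Poisson process with intensity $\gamma$, or its absence, can be generated exactly with $O(\ln^2H)$ expected evaluations of $\gamma$ and other operations.*

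**Proof:**
Put $B=\lceil\log_2(5\beta T)\rceil$ and divide $[t_0,T]$ into $2^B$ equal cells. For $l=0,\dots,B$, find by bisection the last grid point $y_l$ with $\gamma(y_l)\le2^l/T$. If there is none, put $y_l=t_0$. This takes $O(B^2)$ evaluations, and $y_B=T$.

Put $y_{-1}=t_0$ and define $\bar\gamma=2^l/T$ on $(y_{l-1},y_l]$. Then $\bar\gamma\ge\gamma$ on $(t_0,T]$. Generate the points of a Poisson process with intensity $\bar\gamma$ in increasing order. Accept a point $t$ with probability $\gamma(t)/\bar\gamma(t)$, and stop at the first accepted one. It has the required distribution.

The acceptance probability is at least $1/2$, except on $(y_{-1},y_0]$ and on the first cell of each later interval. The integral of $\bar\gamma$ over this exceptional set is at most $1+\sum_{l=1}^B2^{l-B}\le3$. Hence at most $3+2$ points are examined in expectation. $\square$

**End of the proof of Theorem 1:**
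We store the entries of $z$ and $v$ on $J$ in a balanced search tree. Since
$$
a_i=f_i(x)-\langle f_i'(x),z\rangle/t,
$$
one evaluation of $r_i$ takes one oracle call and $O(s\ln H)$ operations. The same bound holds for Items 2–5 of the method, if $\|v\|^2$ is updated recursively.

For each component we store its next arrival time. The minimum of these $m$ numbers is maintained in a binary tree, as in [15, Section 3]. In the initial state,
$$
r_i(t,\omega_0)=\beta f_i(0)\,\mathbf 1_{\{tf_i(0)>1\}} .
$$
So the initial arrival times need only the $m$ values $f_i(0)$ and $O(m)$ operations.

Step $k$ changes $z$ and $v$ only on $\sigma(g_k)$. At most $\kappa$ components depend on these variables, and $i_k$ is one of them. For these components we generate new arrival times by Lemma 6, which applies by Lemma 1(a),(c).

The rates of the other components do not change. Conditionally on the trajectory up to $t_k$, their stored times are independent and distributed as first arrivals after $t_k$. Hence they can be kept.

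Thus an iteration takes in expectation $O(\kappa\ln^2H)$ oracle calls and $O(\kappa s\ln^3H)$ other operations. We store $O(M)$ entries of $z$ and $v$, the $m$ arrival times, one subgradient and $O(\ln H)$ grid points. $\square$

For the block structure considered in [15], we can include the cost of the oracle.

**Corollary 1** *Under Assumptions 1–4, suppose that each $f_i$ depends on at most $s$ variables and that its oracle takes $c$ operations once these variables are read. Then a point with $f(\bar x)\le\bar f+\epsilon$ is found with probability at least $3/4$ in*
$$
\tilde O\Big((c+s)\big(m+qs\,(L_1R_1/\epsilon)^{3/2}\big)\Big)
$$
*expected operations in total.*

**Proof:**
Each oracle call in Theorem 1 costs $c+O(s\ln H)$ operations. $\square$

The components here may be nonlinear and nonsmooth.

## 7 Unknown optimal value, constraints and other norms

Let $1\le m_0\le m$, and consider the problem
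$$
f^*=\min_{x\in R^n}\Big\{f_0(x)\stackrel{\rm def}{=}\max_{i\le m_0}f_i(x):\quad f_i(x)\le0,\ \ m_0<i\le m\Big\}. \tag{7.1}
$$
For $m_0=m$ it is unconstrained.

**Corollary 2** *Let Assumptions 1, 2 and 4 hold. Suppose that (7.1) has an optimal solution with $\|x_*\|\le R$ and $\|x_*\|_1\le R_1$, where $R$ and $R_1$ are known. Let $\alpha\in(0,1)$ and $K=1+\lceil\log_2(2LR/\epsilon)\rceil$. Then $O(K\ln(2K/\alpha))$ runs of method (3.4) give, with probability at least $1-\alpha$, a point $\bar x$ with*
$$
f_0(\bar x)\le f^*+2\epsilon,\qquad f_i(\bar x)\le\epsilon\quad(m_0<i\le m).
$$
*Each run satisfies the cost bounds of Theorem 1 and is followed by $m$ further oracle calls.*

**Proof:**
The value $f^*$ lies in $[f_0(0)-LR,\ f_0(0)+LR]$. For $y$ in this interval, apply the method with target zero to the components $f_i-y$, $i\le m_0$, and $f_i$, $i>m_0$. All of them are at most $LR$ at the origin. This is the only consequence of Assumption 3 used in the cost bounds, so those bounds hold for every such $y$.

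Make $\lceil\log_4(K/\alpha)\rceil$ independent runs and check each output with $m$ oracle calls. Accept $y$ if at some output all the new components are at most $\epsilon$. By Theorem 1, a value $y\ge f^*$ is rejected with probability at most $\alpha/K$.

Test the right end of the interval, and then bisect $K-1$ times. With probability at least $1-\alpha$, the right end is always an accepted value and the left end never exceeds $f^*$. The final interval has length at most $\epsilon$. The point found for its right end has the required properties. $\square$

The $\ell_1$-norm can be replaced by any $\ell_p$-norm with $p<2$, and the exponent stays below two.

**Corollary 3** *Let Assumptions 1, 2 and 4 hold. Suppose that $f(x_*)\le\bar f$ and $\|x_*\|_p\le R_p$, where $\bar f$, $R_p$ and $p\in[1,2]$ are known. Let $\epsilon<L_1R_p$. Then a point with $f(\bar x)\le\bar f+\epsilon$ is found with probability at least $3/4$ in*
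$$
\tilde O\big((L_1R_p/\epsilon)^{1+p/2}\big)
$$
*iterations, each with the cost given in Theorem 1.*

**Proof:**
Put $\tau=\epsilon/(2L_1)$. Let $\tilde x$ be obtained from $x_*$ by setting to zero all entries of absolute value at most $\tau$. Then, for all $i$,
$$
f_i(\tilde x)-f_i(x_*)\le\langle f_i'(\tilde x),\tilde x-x_*\rangle\le\epsilon/2 .
$$
Moreover, $\|\tilde x\|\le R_p$ and $\|\tilde x\|_1\le R_p^p\tau^{1-p}$. Apply Theorem 1 to the point $\tilde x$, with target $\bar f+\epsilon/2$ and accuracy $\epsilon/2$. In (2.2) we then have $D\le(2L_1R_p/\epsilon)^p$ and $LR\le L_1R_p$. It remains to note that $p\le1+p/2$. $\square$

## 8 Discussion

We do not claim that the exponent $3/2$ is optimal. Consider $f(x)=\|x-x_*\|_\infty$, where $x_*$ has $\lfloor1/(2\epsilon)\rfloor$ entries equal to $2\epsilon$ and the others are zero. Here $s=L_1=R_1=1$, and every $\epsilon$-solution is nonzero in all these positions. Thus the size $O(D)$ of our output is optimal, and the best exponent of the total work lies between $1$ and $3/2$. If only oracle calls are counted, the exponent is $1$ [3].

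The analysis needs an exact and fixed oracle. Lemma 1(a) uses that $a_i$ is a true subgradient along the line of motion, and Lemma 2 uses that the answer at $x$ does not depend on $v$ or on the history. We have not treated inexact oracles or rounding errors. The constants in (3.1) were chosen to shorten the proofs, and we report no numerical experiments.

Finally, the sparse updates apply to the two vectors $z$ and $v$. The test point $v+z/t$ changes in all active variables when $t$ changes. This costs nothing extra in Corollary 1, where a component reads only its own variables. An oracle that requires an explicit vector, however, needs $O(D)$ operations to form it. It remains open whether, in the pure black-box setting, the same rate can be reached with consecutive test points that differ in only a few entries.
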